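\documentclass[1p,final]{elsarticle}
\usepackage{amsfonts,amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\begin{frontmatter}
\title{A converse theorem for generalized Jacobi sums\\ and nearly optimal codebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Heng obtained nearly optimal codebooks by restricting the multiplicative characters of $\F_{q^{m_1}}\times\cdots\times\F_{q^{m_k}}$ to the solutions of one trace equation. We determine which systems of trace equations can take the place of this equation. For fixed $k$ and any $q\ge3$, such a system must be Heng's equation over an extension of $\F_q$, up to scalings and field automorphisms. Every other affine subspace misses the Welch bound by a factor of at least $\sqrt{2-1/q}-o(1)$, uniformly in $q$, the degrees $m_i$ and the number of equations. In particular, an additive coset of large size and index that avoids $0$ in any finite field is either an affine hyperplane over a subfield, or has a nontrivial multiplicative character sum of size at least $\sqrt{3/2}-o(1)$ times the square root of its cardinality. The proof reduces a fourth moment to the number of directions determined by a set in a finite plane.
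\end{abstract}
\end{frontmatter}

\section{Introduction}

An $(N,K)$ codebook is a family $\mathcal C=(\mathbf c_0,\ldots,\mathbf c_{N-1})$ of unit vectors in $\mathbb C^K$. Its quality in multiple access communication and in compressed sensing is measured by
\[
I_{\max}(\mathcal C)=\max_{i\ne j}|\mathbf c_i\mathbf c_j^H|,
\]
which should be small. The basic limitation is the following.

\begin{lem}[Welch bound \cite{W}]
If $N\ge K$, then
\[
I_{\max}(\mathcal C)\ge I_W:=\sqrt{\frac{N-K}{(N-1)K}}.
\]
\end{lem}

Equality is attained by special objects, such as the codebooks from difference sets \cite{XZG} and Steiner systems \cite{FMT}. For $N>K^2$, Levenshtein \cite{L} gave a stronger bound, which is asymptotic to $I_W$ when $N\sim K^2$. In this paper we always compare with the Welch bound.

\begin{defn}
A sequence of codebooks with $K\to\infty$ is \emph{nearly optimal} if $I_{\max}/I_W\to1$.
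\end{defn}

Many nearly optimal sequences are known; see \cite{HXHJ,WWFY} for recent ones. The following arise by restricting multiplicative characters to the solutions of a linear equation.
\begin{enumerate}
\item[$\diamondsuit$] The equation $\Tr_{q^m/q}(c)=1$ defines the classical relative difference sets \cite{EB}.
\item[$\diamondsuit$] Heng, Ding and Yue \cite{HDY} used $c_1+\cdots+c_k=a$, with $a\ne0$, and Jacobi sums.
\item[$\diamondsuit$] Heng \cite{H} unified these cases through the equation
\begin{equation}\label{eq-heng}
\Tr_{q^{m_1}/q}(c_1)+\cdots+\Tr_{q^{m_k}/q}(c_k)=a,\qquad a\in\F_q^*.
\end{equation}
The associated character sums are the \emph{generalized Jacobi sums}.
\end{enumerate}

The construction in \cite{H} accepts any defining set. It is therefore natural to replace (\ref{eq-heng}) by a system of trace equations, that is, by an arbitrary affine subspace $V$ of $\F_{q^{m_1}}\times\cdots\times\F_{q^{m_k}}$. Which systems give nearly optimal codebooks? The closest earlier results that we know are the following.
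\begin{enumerate}
\item[(1)] Katz \cite{K} and Reis \cite{R} gave upper bounds for character sums over affine lines and affine subspaces of one field.
\item[(2)] For $m_1=\cdots=m_k=1$ and $V$ of dimension $d$ in general position, Rojas-Le\'on \cite{RL} expressed a sum with $k$ nontrivial characters through $\binom{k-1}{d}$ Frobenius eigenvalues. This indicates that hyperplanes are special among those subspaces. It does not cover arbitrary subspaces or give lower bounds over a given field.
\item[(3)] Bober and Goldmakher \cite{BG} proved a converse theorem for Gauss sums. It characterizes the function being summed, whereas our question concerns the domain of summation.
\end{enumerate}

The purpose of this paper is to answer the question for all $q\ge3$. For fixed $k$, the only systems that work are the disguised forms of (\ref{eq-heng}) over extensions of $\F_q$, and all others lose a factor of at least $\sqrt{2-1/q}-o(1)$ (Theorems \ref{th-main}, \ref{th-hat} and \ref{th-tilde}). No general position is assumed. The field $\F_q$ may stay fixed while the degrees and the number of equations grow, so every coset of every additive subgroup in odd characteristic is covered.

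Our main tool is the theorem on directions of Blokhuis, Ball, Brouwer, Storme and Sz\H{o}nyi \cite{BBBSS}, completed by Ball \cite{B}, which goes back to work of R\'edei. Asgarli and Yip \cite{AY} previously combined it with character sums over subspaces, in order to find subfield structure in cliques of Cayley graphs.

\section{Mathematical Foundations}

\subsection{Characters over products of finite fields}

Let $q$ be a prime power. Put $F_i=\F_{q^{m_i}}$, $Q_i=q^{m_i}$, $A=F_1\times\cdots\times F_k$ and $G=|A^*|$, where $A^*$ is the unit group. For $I\subseteq[k]=\{1,\ldots,k\}$, write $A_I=\prod_{i\in I}F_i$ and $Q_I=|A_I|$. The projections of $x\in A$ and $X\subseteq A$ to $A_I$ are $x_I$ and $X_I$. The complements of $I$ and $\{i\}$ are $I^c$ and $i^c$. Empty products of sets have one element.

A character of $A^*$ is a tuple $\lambda=(\lambda_1,\ldots,\lambda_k)$. We call it \emph{primitive} if every $\lambda_i$ is nontrivial. For $X\subseteq A$, put
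\[
X^*=X\cap A^*,\qquad \lambda(X)=\sum_{x\in X^*}\lambda(x).
\]

Let $\langle x,y\rangle=\sum_i\Tr_{Q_i/q}(x_iy_i)$. Throughout, $V=v_0+U$ is a coset of an $\F_q$-subspace $U$ of $A$, with $V^*\neq\emptyset$. We put
\[
W=U^\perp,\qquad L=|V|,\qquad h=|W|,\qquad
M=M(V)=\max_{\lambda\ne1}\frac{|\lambda(V)|^2}{|V^*|}.
\]
Thus $Lh=|A|$, and $V$ is defined by $\log_qh$ independent trace equations. The annihilator of $U_I$ in $A_I$ is identified with $\{w\in W:w_{I^c}=0\}$. Hence
\begin{equation}\label{eq-dual}
|W_{I^c}|=h|V_I|/Q_I.
\end{equation}
In particular, if $W\setminus\{0\}\subseteq A^*$, then $V_I=A_I$ for all $I\ne[k]$.

\subsection{Generalized Jacobi sums}

\begin{defn}
We say that $V$ is of \emph{Jacobi type} if $0\notin V$ and
\[
W=\{(b_1\sigma_1(t),\ldots,b_k\sigma_k(t)):t\in\F_h\}
\]
for some $b\in A^*$ and field embeddings $\sigma_i:\F_h\to F_i$.
\end{defn}

Equivalently, $V$ is given by $\sum_i\sigma_i^{-1}\big(\Tr_{Q_i/h}(b_ic_i)\big)=a$ with $a\in\F_h^*$. A scaling and a field automorphism in each coordinate turn this into (\ref{eq-heng}) with $h$ in place of $q$. So Heng's evaluation gives the following.

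\begin{lem}[{\cite[Theorem 3.4]{H}}]\label{lem-heng}
If $V$ is of Jacobi type, then $|\lambda(V)|\le\sqrt L$ for all $\lambda\ne1$.
\end{lem}

\subsection{Gauss sums}

Fix a nontrivial additive character $\chi$ of $\F_q$, and let $\tau(\lambda)=\sum_{x\in A^*}\lambda(x)\chi(\langle1,x\rangle)$. This is a product of $k$ Gauss sums. For primitive $\lambda$ we have $|\tau(\lambda)|^2=|A|$ and
\begin{equation}\label{eq-gauss}
\sum_{x\in A^*}\lambda(x)\chi(\langle t,x\rangle)=
\begin{cases}\overline\lambda(t)\tau(\lambda),&t\in A^*,\\ 0,&t\notin A^*;\end{cases}
\end{equation}
see \cite[Chapter 5]{LN}. Averaging over $t\in W$ gives
\begin{equation}\label{eq-poisson}
|\lambda(U)|^2=\frac Lh\,|\lambda(W)|^2\qquad(\lambda\text{ primitive}).
\end{equation}

\subsection{Directions in finite planes}

Let $F=\F_Q$. By a \emph{line} in $F^2$ we mean a line through the origin. These are $\ell_x=\{(xw,w):w\in F\}$ for $x\in F$, and $\ell_\infty=F\times\{0\}$. For an additive subgroup $\Gamma\subset F^2$ of order $Q$, let $D(\Gamma)$ be the set of lines meeting $\Gamma$ nontrivially, and let
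\[
s(\Gamma)=\min\{|\Gamma\cap\ell|:\ell\in D(\Gamma)\}.
\]
Some line is not in $D(\Gamma)$, so $\Gamma$ is the graph of an additive function in suitable coordinates. The theorem on directions therefore gives the next lemma. (The theorem is also reproduced as \cite[Theorem 1.1]{DV}. It asserts linearity for $s>2$, and for $s=2$ linearity is automatic here.)

\begin{lem}[\cite{B,BBBSS}]\label{lem-ball}
Let $s=s(\Gamma)$. Then $\F_s$ is a subfield of $F$ and $\Gamma$ is an $\F_s$-subspace. If $s<Q$, then $|D(\Gamma)|\ge Q/s+1$.
\end{lem}

\begin{cor}\label{cor-ball}
Let $s=s(\Gamma)<Q$, and let $Z$ be a coset of $\Gamma$ with $0\notin Z$. At least $Q/s$ points of $Z$ lie on lines that meet $Z$ more than once.
\end{cor}

\begin{proof}
A line outside $D(\Gamma)$ meets $Z$ exactly once. So the lines of $D(\Gamma)$ contain $Q-(Q+1-|D(\Gamma)|)\ge Q/s$ points of $Z$. Each of these lines contains either no point of $Z$ or at least $s$ points.
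\end{proof}

We also need a standard fact.

\begin{lem}\label{lem-semi}
An additive bijection $\theta$ of $F^2$ that maps more than $\sqrt Q+1$ lines to lines is semilinear.
\end{lem}

\begin{proof}
After composing with linear maps, we may assume that $\theta$ preserves $\ell_0,\ell_1,\ell_\infty$. Then $\theta(a,b)=(\theta_0a,\theta_0b)$. For $x\in F$, the set $\theta(\ell_x)$ is a line exactly when $\theta_0x\theta_0^{-1}$ is multiplication by a scalar $\sigma(x)$. These $x$ form a subfield with more than $\sqrt Q$ elements, which must be $F$. Then $\sigma$ is an automorphism and $\theta$ is $\sigma$-semilinear.
\end{proof}

\section{A converse theorem for generalized Jacobi sums}

Put $\omega=\min\{h,|V^*|,Q_1,\ldots,Q_k\}$.

\begin{thm}\label{th-main}
For every $k\ge1$ and $\varepsilon>0$ there is $\omega_0=\omega_0(k,\varepsilon)$ with the following property. Suppose that $\omega\ge\omega_0$ and that at least one of the following holds:
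\begin{enumerate}
\item[(a)] $q\ge3$;
\item[(b)] $0\notin V$ and $W\setminus\{0\}\subseteq A^*$.
\end{enumerate}
If $V$ is not of Jacobi type, then
\[
M(V)>2-\frac1q-\varepsilon.
\]
\end{thm}

In this section $k$ is fixed, $O$-constants depend only on $k$, and $o(1)$ refers to $\omega\to\infty$, uniformly in all other data. ``Almost all'' means all but a proportion $o(1)$.

The proof estimates $\sum_xr(x)(r(x)-1)$ in two ways, where
\[
r(x)=|\{(v,w)\in V^*\times W^*:v=xw\}|,\qquad x\in A^*.
\]
Characters give an upper bound in terms of $M$, and plane geometry gives a lower bound. We first dispose of some easy cases. Call $V$ \emph{admissible} if
\begin{enumerate}
\item[(A1)] $|V_I|=\min\{L,Q_I\}$ for every $I$;
\item[(A2)] $0\notin V_I$ whenever $Q_I\ge\sqrt\omega\,L$;
\item[(A3)] $h\le L$.
\end{enumerate}

\begin{lem}\label{lem-adm}
Assume (a) or (b). If $M\le2-1/q-\varepsilon$ and $\omega$ is large in terms of $k$ and $\varepsilon$, then $V$ is admissible.
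\end{lem}

\begin{proof}
We begin with the usual fourth moment argument. Counting the trivial solutions of $ab=cd$ in $V^*$ gives $\sum_\lambda|\lambda(V)|^4\ge G(2|V^*|^2-|V^*|)$. The trivial character contributes $|V^*|^4$, and by Parseval's identity the others contribute at most $MG|V^*|^2$. Hence
\[
M\ge2-\frac1{|V^*|}-\frac{|V^*|^2}{G}\ge2-o(1)-(1+o(1))\frac Lh.
\]
If $h>L$, then $L/h\le1/q$, a contradiction. This proves (A3). Under (b), conditions (A1) and (A2) follow from (\ref{eq-dual}). So assume $q\ge3$.

Let $\pi:A^*\to B$ be a surjective homomorphism. Parseval's identity on $B$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq-second}
M\ge|V^*|\left(\frac1{|\pi(V^*)|}-\frac1{|B|}\right).
\end{equation}
If $V_i\ne F_i$, then $|V_i|\le(Q_i-1)/2$, and (\ref{eq-second}) with $B=F_i^*$ gives $|V_i|\ge\omega/4$. Thus every $V_i$ is large, and so $|V^*|=(1-o(1))L$.

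If (A1) fails for $I$, then $|V_I|\le L/q$ and $|V_I|\le Q_I/q$. Taking $B=A_I^*$ gives $M\ge(1-o(1))(q-1)$. If (A2) fails for $I$, then $V_I$ is a linear subspace. For $B=A_I^*/\F_q^*$ we then have $|\pi(V^*)|\le L/(q-1)$, and again $M\ge(1-o(1))(q-1)$. Both conclusions contradict $M\le2-\varepsilon$.
\end{proof}

From here until the proof of the theorem, $V$ is admissible. By (A1), (A2) and (\ref{eq-dual}), we have $0\notin V$ and
\begin{equation}\label{eq-sizes}
|W_I|=\min\{h,Q_I\},\qquad |V^*|\sim L,\qquad |W^*|\sim h,\qquad \sum_xr(x)\sim|A|\sim G.
\end{equation}

\subsection{The upper bound}

\begin{lem}\label{lem-upper}
If $M\le2$, then $\sum_xr(x)(r(x)-1)\le(M-1+o(1))|A|$.
\end{lem}

\begin{proof}
We have $\sum_xr(x)^2=G^{-1}\sum_\lambda|\lambda(V)|^2|\lambda(W)|^2$. The trivial character contributes $(1+o(1))|A|$. The nontrivial characters with $\lambda_i=1$ contribute at most
\[
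\frac{ML}{G}\sum_{\lambda_i=1}|\lambda(W)|^2\le\frac{ML}{Q_i-1}\cdot\frac{h^2}{|W_{i^c}|}
=M|A|\,\frac{\max\{1,Q_i/L\}}{Q_i-1}=o(|A|).
\]
By (\ref{eq-poisson}) and (\ref{eq-sizes}), it remains to prove
\begin{equation}\label{eq-goal}
\frac1G\sum_{\lambda\text{ primitive}}|\lambda(V)|^2|\lambda(U)|^2\le(M-1+o(1))L^2.
\end{equation}

For a function $f$ on $A$, define a seminorm by
\[
\|f\|^2=\frac1G\sum_{\lambda\text{ primitive}}\Big|\sum_{y\in A^*}f(1+y)\lambda(y)\Big|^2.
\]
Parseval's identity gives $\|f\|^2\le\sum_{g\ne1}|f(g)|^2$. For $g\in A$, let $n(g)=|\{v\in V^*:gv\in V\}|$. For $v\in V$, we have $(1+y)v\in V$ exactly when $yv\in U$. Hence the left side of (\ref{eq-goal}) is $\|n\|^2$.

Let $\bar n(g)=G^{-1}\sum_{t\in A^*}n(tg)$. The orbits of $A^*$ on $A$ are the sets $O_I$ of elements with support $I$, and we identify $O_I$ with $A_I^*$. Parseval's identity on this group gives
\[
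\sum_{g\in O_I}(n(g)-\bar n(g))^2=\frac1{|O_I|}\sum_{\lambda\ne1}\Big|\sum_{v\in V^*}\lambda(v_I)\Big|^2\Big|\sum_{v\in V\cap O_I}\lambda(v_I)\Big|^2\le ML\,|V\cap O_I|.
\]
The sum of these bounds over $I$ is $ML^2$. The single term $g=1$ equals $(|V^*|-|V^*|^2/G)^2=(1-o(1))L^2$. Therefore $\|n-\bar n\|^2\le(M-1+o(1))L^2$.

Finally, write $\bar n(g)=\sum_{t\in A}c_t\chi(\langle t,g\rangle)$. Since $\bar n$ is constant on orbits, $c_t=c_1$ for $t\in A^*$. By (\ref{eq-gauss}), the inner sum defining $\|\bar n\|$ is $c_1\tau(\lambda)\tau(\overline\lambda)$, so $\|\bar n\|\le|A||c_1|$. Moreover,
\[
|A|c_1=\frac{|V^*|}G\sum_{t\in A^*}\sum_{v\in V}\overline\chi(\langle t,v\rangle)
=\frac{|V^*|L}G\sum_{w\in W^*}\overline\chi(\langle w,v_0\rangle).
\]
As $0\notin V$, the last sum would vanish if taken over all of $W$. So it is at most $|W\setminus W^*|=o(h)$ in absolute value. Thus $\|\bar n\|=o(L)$, and (\ref{eq-goal}) follows.
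\end{proof}

\subsection{Slices}

Let $J\subseteq[k]$, $I=J^c$ and $y\in A_I^*$. The \emph{$J$-slice} at $y$ and its direction are
\[
Z_y=\{(v,w)\in V\times W:v_I=yw_I\},\qquad
Z_y^0=\{(u,w)\in U\times W:u_I=yw_I\}.
\]
The set $J$ is determined by the coordinates that $y$ omits. For $J=\emptyset$ and $x\in A^*$, we call $Z_x$ a \emph{fibre}. Then $r(x)$ counts the points of $Z_x$ with $w\in A^*$.

Let $\Gamma_y$ and $N_y$ be the image and the kernel of the projection $Z_y^0\to\prod_{j\in J}F_j^2$. We call $y$ \emph{simple} if $N_y=0$.

\begin{lem}\label{lem-slice}
\begin{enumerate}
\item[(1)] We have $|\Gamma_y|=Q_J$. If $y$ is simple, then $Z_y$ projects bijectively onto a coset of $\Gamma_y$.
\item[(2)] The alternating form $\sum_{j\in J}\Tr_{Q_j/q}(u_jw_j'-u_j'w_j)$ vanishes on $\Gamma_y$.
\item[(3)] Let $a,b\subseteq J$ and $c\subseteq I$. On average over $y\in A_I^*$, the number of $(v,w)\in Z_y$ with $w\ne0$, $v_a=0$ and $w_{b\cup c}=0$ is
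\[
O\!\left(\frac{Q_J}{Q_b\min\{L,Q_aQ_c\}}\right).
\]
The same holds for $Z_y^0$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The space $Z_y^0$ is the kernel of the map $U\times W\to A_I$ given by $(u,w)\mapsto u_I-yw_I$. An element $t\in A_I$, extended by zeros, annihilates the image exactly when $t\in W$ and $yt\in U$. These $t$ correspond to the elements of $N_y$. So the image has order $Q_I/|N_y|$, and $|Z_y^0|=Q_J|N_y|$. If $N_y=0$, the map is onto, so $Z_y$ is a coset of $Z_y^0$.

(2) In $\langle u,w'\rangle-\langle u',w\rangle=0$, the coordinates in $I$ cancel.

(3) Let $T\supseteq c$ be the set of $i\in I$ with $w_i=0$. Then $v_{a\cup T}=0$ and $w_{b\cup T}=0$. Since $w\ne0$, the projection $W\to A_{b\cup T}$ is not injective, so it is onto by (\ref{eq-sizes}). Given $T$, there are at most $h/(Q_bQ_T)$ choices of $w$, at most $L/\min\{L,Q_aQ_T\}$ choices of $v$, and then at most $Q_T$ choices of $y$. Now sum over $T$ and divide by $|A_I^*|\sim Q_I$.
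\end{proof}

We use (3) together with Markov's inequality, and we identify a simple slice with its projection. Order the fields so that $Q_1$ is the largest and, if $k\ge2$, $Q_2$ is the smallest. Put
\[
H=\min\{h,Q_1\},\qquad\text{so that}\quad\omega\le H\le\min\{L,Q_1\}.
\]

\begin{lem}\label{lem-regular}
Let $J=\{1\}$. For almost all $y$ the following holds: if $y$ is simple and $s=s(\Gamma_y)\le\sqrt H$, then
\[
\sum_{x:\,x_I=y}r(x)(r(x)-1)\ge\Big(1-\frac1q-o(1)\Big)Q_1.
\]
\end{lem}

\begin{proof}
The fibres in $Z_y\subset F_1^2$ are its intersections with the lines $\ell_{x_1}$, $x_1\in F_1^*$. At most $L/|V_{1^c}|=Q_1/H$ points of $Z_y$ have $w=0$, and none of them is the origin, as $0\notin V$. By Lemma \ref{lem-slice}(3), for almost all $y$ the slice avoids the origin and has at most $Q_1H^{-3/4}=o(Q_1/s)$ points on $\ell_0\cup\ell_\infty$.

Call a fibre \emph{long} if it has more than one point. A long fibre is an affine $\F_s$-subspace, so it has at least $s$ points. By Corollary \ref{cor-ball}, the long fibres together contain at least $(1-o(1))Q_1/s$ points.

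We must discard the points with $w\notin A^*$. For $l\ne1$, let $Y_l$ be the set of points of $Z_y$ with $w_l=0$. Put $\delta=\omega^{-1/7}$. Call a long fibre \emph{$l$-bad} if more than a proportion $\delta$ of it lies in $Y_l$. We claim that, for almost all $y$ satisfying the hypotheses (that is, with $o(Q_I)$ exceptions),
\begin{equation}\label{eq-bad}
\text{the $l$-bad fibres together contain $o(Q_1/s)$ points.}
\end{equation}
This suffices. Indeed, a long fibre that is not bad for any $l$ has $r(x)\ge(1-k\delta)|Z_x|$. Hence $r(x)(r(x)-1)\ge(1-o(1))(s-1)|Z_x|$, and we have $s\ge q$.

The $l$-bad fibres contain at most $|Y_l|/\delta$ points. If $Q_l\ge H^{2/3}$, the average of $|Y_l|$ is $O(Q_1H^{-2/3})$, and (\ref{eq-bad}) follows. So assume $Q_l<H^{2/3}$, and write $y=(\xi,y')$ with $\xi=y_l$.

\emph{Step 1: the $\{1,l\}$-slice at $y'$.} We have $Q_{l^c}/L=h/Q_l>\sqrt\omega$. By (A1) and (A2), no element of $V$ and no nonzero element of $U$ is supported in $\{l\}$. Apply Lemma \ref{lem-slice}(3) with $a=b=\{1\}$, where the average is $O(Q_l/H)=o(1)$. It follows that, for almost all $y'$, the projection $Z^0_{y'}\to F_1^2$ is injective and the projection of $Z_{y'}$ avoids the origin. Fix such a $y'$.

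Let $\Gamma^+\subset F_1^2$ be the image of $Z_{y'}^0$, which has order $Q_1Q_l$. Let $\Gamma^-$ be the image of the subgroup given by $u_l=w_l=0$. Writing $\Gamma_\xi=\Gamma_{(\xi,y')}$, we have
\[
\Gamma_\xi\cap\Gamma_\eta=\Gamma^-\qquad(\xi\ne\eta).
\]
The group $\Gamma^-$ is the kernel of $w_l$ on $\Gamma_\xi$, so $|\Gamma^-|\ge Q_1/Q_l$. By Lemma \ref{lem-slice}(2), it is orthogonal to $\Gamma^+$ for the nondegenerate form $\Tr_{Q_1/q}\circ\det$. Hence $|\Gamma^-|=Q_1/Q_l$ and $(\Gamma^-)^\perp=\Gamma^+$. In particular $w_l$ is surjective on $\Gamma_\xi$, and
\[
Y_l=z_0+\Gamma^-\qquad\text{with }z_0\notin\Gamma^+=(\Gamma^-)^\perp.
\]

\emph{Step 2: $\Gamma^-$ is an $\F_s$-subspace for almost all $\xi$.} Put $s_\xi=s(\Gamma_\xi)$. If $s_\xi=s_\eta$ for some $\eta\ne\xi$, then $\Gamma^-$ is an intersection of two $\F_{s_\xi}$-subspaces. So there are at most $2\log_2Q_l$ exceptional $\xi$ with $s_\xi\le Q_l^2$.

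Also, at most one $\xi$ has $s_\xi>Q_l^2$. Suppose that $\xi\ne\eta$ both do, and let $e\in\F_{s_\eta}^*$. The groups $\Gamma^-$ and $e\Gamma^-$ have index $Q_l$ in $\Gamma_\eta$. So the $\F_{s_\xi}$-subspace $\Gamma_\xi\cap e\Gamma_\xi$ has index at most $Q_l^2<s_\xi$ in $\Gamma_\xi$, which forces $e\Gamma_\xi=\Gamma_\xi$. Then $\Gamma^-$ is an $\F_{s_\eta}$-subspace of $\Gamma_\eta$ of index $Q_l$. This is impossible, since $1<Q_l<s_\eta$.

\emph{Step 3: proof of (\ref{eq-bad}).} By Step 2 we may assume that $Q_l$ is a power of $s$. If $Q_l\ge s^2$, then $s|Y_l|\le Q_1/\sqrt{\omega}$, and (\ref{eq-bad}) follows. Suppose $Q_l=s$. Then $Y_l$ is an affine $\F_s$-hyperplane of $Z_y$, and $1/s\le\delta$. So every $l$-bad fibre is contained in $Y_l$.

The $\F_s$-space $\Delta=\F_sz_0+\Gamma^-$ has order $Q_1$. We show that $s'=s(\Delta)$ equals $s$. By Lemma \ref{lem-ball}, $\Delta$ is an $\F_{s'}$-space. The group $R=\Delta\cap\Delta^\perp$ is the radical of the alternating $\F_{s'}$-bilinear form $\Tr_{Q_1/s'}\circ\det$ on $\Delta$. Its index is therefore an even power of $s'$. This index is not $1$, because $z_0\notin(\Gamma^-)^\perp$. It is at most $s^2$, because $R\supseteq\Gamma^-\cap(\F_sz_0)^\perp$. Hence $s'\le s$, and so $s'=s$.

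Lemma \ref{lem-ball} now gives
\[
\sum_{\ell\in D(\Delta)}(|\Delta\cap\ell|-s)=Q_1-1-(s-1)|D(\Delta)|<Q_1/s.
\]
A long fibre $P\subseteq Y_l\cap\ell$ spans an $\F_s$-subspace of $\Delta\cap\ell$ of order $s|P|$. Its term in this sum is at least $s|P|/2$, and all terms are nonnegative. So the $l$-bad fibres contain at most $2Q_1/s^2$ points. Since $s=Q_l\ge\omega$, this proves (\ref{eq-bad}).
\end{proof}

It remains to treat the slices with $s(\Gamma_y)>\sqrt H$. There are two cases, and Jacobi type appears only in the first.

\begin{lem}\label{lem-case1}
Suppose that $h\le Q_1$ and that $V$ is not of Jacobi type. For $J=\{1\}$, almost all $y$ satisfy $s(\Gamma_y)\le\sqrt H$.
\end{lem}

\begin{proof}
Here $H=h$, the projection $W\to F_1$ is injective, and $U_{1^c}=A_{1^c}$. So the second coordinates of $\Gamma_y$ fill $W_1$. Suppose that $s(\Gamma_y)>\sqrt h$ for some $y$. By Lemma \ref{lem-ball}, $s(\Gamma_y)=h$ and $W_1=b_1E$, where $E=\F_h\subseteq F_1$. Write $W=\{\phi(t):t\in E\}$ with $\phi$ additive and $\phi_1(t)=b_1t$.

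Take any such $y$, and let $e,t,t'\in E$. Choose $(u,\phi(t))\in Z_y^0$. As $\Gamma_y$ is an $E$-subspace, there is $(\tilde u,\phi(et))\in Z_y^0$ with $\tilde u_1=eu_1$. In $\langle\tilde u,\phi(t')\rangle-\langle u,\phi(et')\rangle=0$, the first coordinates cancel. So $y$ is orthogonal to all the elements
\[
\phi(et)\phi(t')-\phi(t)\phi(et'),
\]
which we view in $A_{1^c}$. Let $X$ be their span. It suffices to prove $|X|\ge\sqrt\omega$.

Since $V$ is not of Jacobi type, some $\phi_i$ is not a nonzero multiple of a field embedding. If $\phi_i(t)=0$ for some $t\ne0$, choose $e$ with $\phi_i(et)\ne0$. Then $X_i\supseteq\phi_i(et)W_i$, so $|X|\ge\omega$.

Otherwise there is $e\in E$ for which $\phi_i(et)/\phi_i(t)$ is not constant on $E^*$; if there were none, $\phi_i/\phi_i(1)$ would be an embedding. For distinct $c$, the subgroups $\{t':\phi_i(et')=c\phi_i(t')\}$ meet trivially. At least two of them are nonzero, so one of them is nonzero of order at most $\sqrt h$. Take $t\ne0$ in that subgroup. The subgroup is the kernel of the additive map $t'\mapsto\phi_i(et)\phi_i(t')-\phi_i(t)\phi_i(et')$. Hence $|X|\ge\sqrt h$.
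\end{proof}

\begin{lem}\label{lem-case2}
Suppose that $h>Q_1$, so that $k\ge3$ by (A3). For $J=\{1,2\}$, almost all $y$ satisfy one of the following:
\begin{enumerate}
\item[(1)] $y$ is not simple;
\item[(2)] at most $\sqrt{Q_2}+1$ elements $x_2\in F_2^*$ have $s(\Gamma_{(x_2,y)})>\sqrt H$;
\item[(3)] some $x$ with $x_I=y$ has $r(x)(r(x)-1)\ge(1-o(1))Q_1Q_2$.
\end{enumerate}
\end{lem}

\begin{proof}
Here $H=Q_1$, so the inequality in (2) says that $\Gamma_{(x_2,y)}$ is a line. This group is the projection to $F_1^2$ of $\Gamma_y\cap(F_1^2\times\ell_{x_2})$. Put
\[
\kappa_1=|\Gamma_y\cap(F_1^2\times0)|,\qquad\kappa_2=|\Gamma_y\cap(0\times F_2^2)|.
\]
By (A1), no nonzero element of $U$ is supported on one coordinate. By Lemma \ref{lem-slice}(3), the averages of $\kappa_1$ and $\kappa_2$ are $O(Q_1/Q_2)$ and $O(1)$. So almost all $y$ have $\kappa_1\le Q_1Q_2^{-2/3}$ and $\kappa_2\le Q_2^{1/3}$, and hence $\kappa_1\kappa_2<Q_1$.

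For these $y$, two values of $x_2$ cannot give the same line $\ell$. Otherwise $\Gamma_y\cap(\ell\times F_2^2)$, of order $Q_1\kappa_2$, would contain two subgroups of order at least $Q_1$ whose intersection lies in $F_1^2\times0$. This would give $\kappa_1\ge Q_1/\kappa_2$.

Suppose that such a $y$ satisfies neither (1) nor (2). We obtain more than $\sqrt{Q_2}+1$ distinct lines, each containing the projection of $\Gamma_y\cap(F_1^2\times0)$. So $\kappa_1=1$, and $\Gamma_y$ embeds in $F_2^2$. This forces $Q_1=Q_2$, so all $F_i$ equal one field $F=\F_Q$. Moreover $\Gamma_y=\{(\theta z,z):z\in F^2\}$ with $\theta$ additive. The image of $\theta$ contains two lines, so $\theta$ is bijective. By Lemma \ref{lem-semi}, it is $\sigma$-semilinear for some automorphism $\sigma$. We call such $y$ \emph{special}. For special $y$, the group $\Gamma_y$ is an $F$-vector space under $t\cdot(z_1,z_2)=(\sigma(t)z_1,tz_2)$.

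If a special $y$ exists, then $L\ge h\ge Q^2$. Indeed, if $Q<h<Q^2$, then $W\to F_1\times F_2$ is injective. The subspace of $\Gamma_y$ given by $w_1=w_2=0$ then has order $L/|V_I|=Q^2/h$, which is not a power of $Q$.

We now discard three more sets of $y$, each of proportion $o(1)$.
\begin{enumerate}
\item[(i)] Those for which $Z_y$ has a point at which three of $v_1,w_1,v_2,w_2$ vanish. Such a point has $w\ne0$ by (A2), and Lemma \ref{lem-slice}(3) gives the average $O(1/Q)$.
\item[(ii)] Those for which $Z_y$ has a point with $v_1=w_1=w_l=0$ for some $l\ge3$. The same argument applies.
\item[(iii)] The special $y$ for which, for some $l\ge3$, the kernel of $w_l$ on $\Gamma_y$ is not an $F$-subspace. To count them, write $y=(\xi,y')$ with $\xi=y_l$. By Lemma \ref{lem-slice}(3) with $a=b=\{1,2\}$, the projection $Z_{y'}^0\to F_1^2\times F_2^2$ is injective for almost all $y'$. The kernel in question is then $\Gamma_{(\xi,y')}\cap\Gamma_{(\eta,y')}$ for every $\eta\ne\xi$. It is a subspace if some $(\eta,y')$ with $\eta\ne\xi$ is special with the same $\sigma$. This leaves at most $\log_2Q$ values of $\xi$.
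\end{enumerate}

For a remaining special $y$, write $Z_y=\{(\theta z+c,z)\}$ and $z_0=-\theta^{-1}c$. By (i), both $c$ and $z_0$ lie in $(F^*)^2$. Hence the $Q$ points
\[
\big((1-\sigma(t))c,\ tz_0\big),\qquad t\in F,
\]
lie in one fibre $Z_x$. Each of $w_1,w_2$ vanishes at one of these points. For $l\ge3$, (iii) shows that $w_l$ vanishes at all of them or at no more than one, and (ii) excludes the first possibility. So $r(x)\ge Q-k$, which gives (3).
\end{proof}

\subsection{Proof of Theorem \ref{th-main}}

Suppose that $V$ is not of Jacobi type, that $M\le2-1/q-\varepsilon$, and that $\omega$ is large. By Lemma \ref{lem-adm}, $V$ is admissible. Put
\[
\rho(x)=r(x)(r(x)-1)+|Z_x|-r(x).
\]
No fibre has a point with $w=0$. So Lemma \ref{lem-slice}(3) with $J=\emptyset$ gives $\sum_x(|Z_x|-r(x))=o(|A|)$. Call a slice at $y$ \emph{rich} if
\[
\sum_{x:\,x_I=y}\rho(x)\ge\Big(1-\frac1q-\frac\varepsilon2\Big)\sum_{x:\,x_I=y}r(x).
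\]
If $y$ is not simple, its fibres are unions of cosets of $N_y$. Then $|Z_x|\ne1$ and $\rho(x)\ge r(x)$, so the slice is rich. If $y$ is simple, then $\sum_{x_I=y}r(x)\le Q_J$. Therefore $o(Q_I)$ simple slices contribute only $o(|A|)$ to $\sum_xr(x)$.

If $h\le Q_1$, almost all $\{1\}$-slices are rich by Lemmas \ref{lem-regular} and \ref{lem-case1}. If $h>Q_1$, the $\{1,2\}$-slices in cases (1) and (3) of Lemma \ref{lem-case2} are rich. We split the remaining slices of case (2) into $\{1\}$-slices, and by Lemma \ref{lem-regular} all but $o(Q_{1^c})$ of these are rich.

In both cases we have partitioned the elements $x\in A^*$ among slices, and the slices that are not rich contribute $o(|A|)$ to $\sum_xr(x)$. By (\ref{eq-sizes}),
\[
\sum_xr(x)(r(x)-1)\ge\Big(1-\frac1q-\frac\varepsilon2-o(1)\Big)|A|.
\]
This contradicts Lemma \ref{lem-upper}, and the theorem follows. \qed

\medskip
For $k=1$, condition (b) only asks that $0\notin V$. Taking $q=p$ gives a statement in every characteristic.

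\begin{cor}\label{cor-field}
For every $\varepsilon>0$ there is $C$ with the following property. Let $F$ be a finite field of characteristic $p$, and let $V\not\ni0$ be a coset of an additive subgroup with $C\le|V|\le|F|/C$. Then either $V=\{c:\Tr_{F/E}(bc)=1\}$ for a subfield $E$ and some $b\in F^*$, or some nontrivial multiplicative character $\lambda$ satisfies
\[
\Big|\sum_{c\in V}\lambda(c)\Big|^2>\Big(2-\frac1p-\varepsilon\Big)|V|.
\]
\end{cor}

\section{Nearly optimal codebooks based on affine subspaces}

We recall the construction of \cite{H}. Extend each $\lambda_i$ to $F_i$ by setting $\lambda_i(0)=1$ if $\lambda_i$ is trivial and $\lambda_i(0)=0$ otherwise. For a defining set $S\subseteq A$ meeting $A^*$, the codebook $\mathcal C(S)$ consists of the normalizations of the vectors
\[
\big(\lambda_1(c_1)\cdots\lambda_k(c_k)\big)_{c\in S},
\]
one for each $\lambda$, together with the standard basis. Thus $K=|S|$ and $N=G+K$. Heng's two families are $\mathcal C(V)$ and $\mathcal C(V^*)$, with $V$ given by (\ref{eq-heng}).

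\begin{lem}\label{lem-code}
Let $S=V$ or $S=V^*$, and assume that all $Q_i\ge4$.
\begin{enumerate}
\item[(1)] We have $I_{\max}(\mathcal C(S))/I_W\ge\sqrt{M(V)}$.
\item[(2)] If $V$ is of Jacobi type, then $I_{\max}(\mathcal C(S))\le\sqrt L/|V^*|$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Every $\lambda\ne1$ can be written as $\lambda'\overline{\lambda''}$ with $\lambda',\lambda''$ primitive. The two codewords have inner product $\lambda(V)/|V^*|$. Also $I_W\le K^{-1/2}\le|V^*|^{-1/2}$.

(2) This is Heng's bound, and we recall why it holds. Before normalization, every vector has squared norm at least $|V^*|$. This handles the standard basis, and Lemma \ref{lem-heng} then settles $S=V^*$. For $S=V$ and $\lambda'\ne\lambda''$, let $I$ be the set of indices at which at least one of the two is nontrivial. If $I\ne[k]$, then $V_I=A_I$ and the inner product is zero. If $I=[k]$, Lemma \ref{lem-heng} applies.
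\end{proof}

In the next two theorems $k$ is fixed, while $q\ge3$, the degrees $m_i$ and the subspace $V$ vary along a sequence.

\subsection{When $S=V$}

\begin{thm}\label{th-hat}
Suppose that $|V|\to\infty$. Then $\mathcal C(V)$ is nearly optimal if and only if $h\to\infty$ and all but finitely many $V$ are of Jacobi type. If $\omega\to\infty$ and no $V$ is of Jacobi type, then
\[
I_{\max}(\mathcal C(V))/I_W\ge\sqrt{2-1/q}-o(1).
\]
\end{thm}

\begin{proof}
The inequality follows from Theorem \ref{th-main} and Lemma \ref{lem-code}(1). If $V$ is of Jacobi type and $h\to\infty$, then $Q_i\ge h$, $|V^*|\sim L$ and $N/K\to\infty$. So $I_W\sim K^{-1/2}$, and Lemma \ref{lem-code}(2) gives near optimality.

Conversely, let the sequence be nearly optimal. Pairing a primitive codeword with the standard basis gives $I_{\max}\ge|V^*|^{-1/2}$. Hence $|V^*|\sim L$ and $KI_W^2\to1$. The latter forces $N/K\to\infty$, so $h\to\infty$.

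Suppose that $Q_i$ is bounded along a subsequence. Since $|V^*|\sim L$, eventually $0\notin V_i$. Then $V_i$ is a nonempty proper subset of $F_i^*$, as $|V_i|\le Q_i/3$. Some nontrivial $\lambda_i$ therefore has mean on $V_i$ bounded away from zero. This mean is an inner product of two codewords, which contradicts $I_{\max}\to0$.

Thus $\omega\to\infty$, and the inequality shows that only finitely many $V$ are not of Jacobi type.
\end{proof}

\subsection{When $S=V^*$}

\begin{thm}\label{th-tilde}
Suppose that $|V^*|\to\infty$ and $\min_iQ_i\to\infty$. Then $\mathcal C(V^*)$ is nearly optimal if and only if $h\to\infty$ and all but finitely many $V$ are of Jacobi type. If $h\to\infty$ and no $V$ is of Jacobi type, then
\[
I_{\max}(\mathcal C(V^*))/I_W\ge\sqrt{2-1/q}-o(1).
\]
\end{thm}

\begin{proof}
The inequality and the sufficiency follow as in Theorem \ref{th-hat}. It remains to show that near optimality forces $h\to\infty$. If $h$ is constant along a subsequence, then $|V_i|\ge Q_i/h\to\infty$, so $K\sim L$ and $N\sim(h+1)K$. Hence $KI_W^2\to h/(h+1)<1$, whereas $KI_{\max}^2\ge1$.
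\end{proof}

\begin{rem}\label{rem-sharp}
The constant $2-1/q$ cannot be replaced by anything larger than $\min\{q,4\}$. Take fields $\F_q\subset E\subset F$ with $[E:\F_q]\ge3$, an element $\alpha\in E\setminus\F_q$, and
\[
V=\{c\in F:\Tr_{F/E}(c)\in\alpha+\F_q\}.
\]
Then $W$ is an $\F_q$-hyperplane of $E$, so $V$ is not of Jacobi type. We have $\lambda(V)=\lambda(\alpha+\F_q)\lambda(T)$, where $T=\{c:\Tr_{F/E}(c)=1\}$. For $\lambda\ne1$, \cite[Theorem 3.1]{H} gives $|\lambda(T)|^2=|F|/|E|$ if $\lambda$ is nontrivial on $E^*$, and $|\lambda(T)|^2=|F|/|E|^2$ otherwise. Hence $M\le q$.

If $[E:\F_q]=3$ and $\lambda$ is nontrivial on $E^*$, then $|\lambda(\alpha+\F_q)|\le2\sqrt q$ by \cite{K}. So $M\le4$, and replacing $q$ by its powers makes $h$ arbitrarily large.

For $k=1$ and $0\notin V$, our proof uses $M$ only as an upper bound for $G^{-1}L^{-2}\sum_{\lambda\ne1}|\lambda(V)|^4$. It therefore shows that this fourth moment exceeds $2-1/q-\varepsilon$, and in this form the constant is sharp. Indeed, $ab=cd$ has only its $2q^2-q$ trivial solutions in $\alpha+\F_q$. So the fourth moment of the example tends to $2-1/q$ as $|E|\to\infty$ with $q$ fixed.
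\end{rem}

\begin{rem}\label{rem-two}
For $q=2$, some extra hypothesis such as (b) is needed in Theorem \ref{th-main}. Let $Q$ be a power of $2$ and $V=\{(t^2+t,t):t\in\F_Q\}$. This $\F_2$-subspace contains $0$, so it is not of Jacobi type. However,
\[
\lambda(V)=\sum_{t\ne0,1}(\lambda_1\lambda_2)(t)\,\lambda_1(1+t)
\]
is a Jacobi sum, so $M\le Q/(Q-2)$.
\end{rem}

\section{Conclusions and remarks}

We studied the codebooks obtained when the trace equation behind generalized Jacobi sums is replaced by an arbitrary system of trace equations. The main results are as follows.
\begin{enumerate}
\item[$\bullet$] For $q\ge3$, generalized Jacobi sums are characterized among character sums over affine subspaces by their size alone, with a gap that is uniform in the fields (Theorem \ref{th-main}).
\item[$\bullet$] Up to scalings and field automorphisms, Heng's two families are the only nearly optimal ones of their kind (Theorems \ref{th-hat} and \ref{th-tilde}).
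\item[$\bullet$] In a single field of any characteristic, affine hyperplanes over subfields are characterized in the same way among the additive cosets that avoid $0$ (Corollary \ref{cor-field}).
\end{enumerate}

Three questions are left open. First, the best constant in Theorem \ref{th-main} lies between $2-1/q$ and $\min\{q,4\}$, and Remark \ref{rem-sharp} shows that the fourth moment alone cannot narrow this range. Second, when $N/K^2$ stays above a constant greater than $1$, our bound does not decide whether an affine subspace can approach the Levenshtein bound. Third, Remark \ref{rem-two} shows that a full classification for $q=2$ must also allow automorphisms of $A^*$ that mix the coordinates.

\end{document}
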